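# Order of Play and the Convergence Threshold of the Best Response Algorithm in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous best responses are known to converge in an $m$-strongly monotone game with $N$ agents if $m>L\sqrt{N-1}$, where $L$ is the Lipschitz constant of each agent's gradient in the other agents' actions. This paper determines how far this condition can be relaxed by changing only the order of play. We first show that agents who take turns in a fixed nested order converge exponentially whenever $m>L$, for any number of agents, and that no order can guarantee convergence when $m=L$. The period of the nested order is exponential in $N$, and we prove that this is unavoidable. Specifically, with no restriction on the dimension of the actions, the best fixed schedule of period at most $P$ tolerates a ratio $L/m$ of order exactly $\min\{1,\sqrt{\ln(2P)/N}\}$. For unconstrained games with $m>L$ and a bounded per-agent condition number, a random order reduces the length to a polynomial in $N$. Finally, in time-varying games with $m>L$, the nested order has tracking error and dynamic regret $\mathcal O(1+W_T)$, where $W_T$ is the variation of the costs and the constants depend on $N$ and $L/m$.

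## I. Introduction

Convex games model selfish agents whose costs are coupled, as in routing and market competition. The oldest adjustment rule for such games is the best response algorithm, in which an agent minimizes its cost against the latest actions of the others. The rule needs no step size and no memory. However, it can fail even in strongly monotone games, which have a unique Nash equilibrium [1].

The standard convergence guarantees make the joint best response map a contraction [2]. Wang, Shen, Zavlanos and Johansson [3] give such a guarantee under the condition $m>L\sqrt{N-1}$ and extend it to time-varying games. They illustrate its tightness with two agents and interpret the factor $\sqrt{N-1}$ as the added difficulty of a large game. The theory of asynchronous iterations also relies on contraction, because it asks for convergence under every admissible order of updates [4], [5].

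Weaker conditions are known if the update itself is changed. Latafat, Tatarenko and Bemporad [6] obtain convergence in monotone games by regularizing the response and adding a correction step. Gradient methods track the equilibria of time-varying strongly monotone games [7], [8]. Slowing the agents down is not enough: Ghosh [9] shows that continuous-time best response dynamics can cycle under strong monotonicity, although they converge when the interactions are bilinear. In finite games, the order of play is known to matter [10], and a best response path to equilibrium exists if every subgame has a unique pure equilibrium [11]. These results do not say what a well-chosen order can achieve in a strongly monotone game.

In this paper, we keep the plain best response and choose only who moves in each episode. We obtain four results.

1. If $m>L$, a fixed periodic order, which depends only on $N$ and an upper bound $\lambda<1$ on $L/m$, gives exponential convergence. The coupling may be nonlinear and the actions constrained. The threshold is sharp for every $N\ge2$.
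2. Up to absolute constants, a fixed schedule of period at most $P$ can guarantee convergence in all dimensions exactly when $m\gtrsim L\max\{1,\sqrt{N/\ln(2P)}\}$. The condition of [3] is the case $P=1$ of this law.
3. If $m>L$, the actions are unconstrained, and each agent's gradient is $\kappa m$-Lipschitz in the whole profile, then a random order contracts in mean square. Its length is polynomial in $N$ for fixed $\kappa$ and $\lambda$.
4. If $m>L$ in every episode of a time-varying game, the tracking error and dynamic regret of the fixed order grow at most linearly in the variation of the costs.

Our order assigns geometrically separated time scales to the agents. Separate time scales for different players were used in reinforcement learning in [12], and the same tree-shaped timetable appears in the swap regret reductions of [13], [14]. To the best of our knowledge, the threshold $m>L$ and the dependence on the period are new.

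Section II defines the problem. Section III treats time-invariant games and Section IV treats time-varying games. Section V gives two examples that delimit the results, and Section VI concludes.

## II. Preliminaries and Problem Definition

### A. Convex Games

There are $N\ge2$ agents. Agent $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i$ in a nonempty closed convex set $\mathcal X_i\subseteq\mathbb R^{d_i}$, and $\mathcal X=\prod_i\mathcal X_i$. Its cost $\mathcal C_i(x_i,x_{-i})$ is convex and continuously differentiable in $x_i$, with gradient $F_i=\nabla_i\mathcal C_i$. Norms are Euclidean. We assume that there are $m>0$ and $L\ge0$ such that, for all $x,y\in\mathcal X$ and all $i$,

$$\sum_{j}\langle F_j(x)-F_j(y),x_j-y_j\rangle\ge m\|x-y\|^2, \tag{1}$$

$$\|F_i(x_i,x_{-i})-F_i(x_i,y_{-i})\|\le L\|x_{-i}-y_{-i}\|. \tag{2}$$

Let $\mathfrak G_N(\lambda)$ be the class of all such games, in any dimensions, with $L\le\lambda m$.

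By (1), each cost is $m$-strongly convex in the agent's own action. Hence the best response $b_i(x)=\arg\min_{u\in\mathcal X_i}\mathcal C_i(u,x_{-i})$ is unique. Adding the optimality conditions at $b_i(x)$ and $b_i(y)$ and using (2) gives

$$\|b_i(x)-b_i(y)\|\le\lambda\|x_{-i}-y_{-i}\|. \tag{3}$$

For $S\subseteq\mathcal N$, let $x^S$ be the equilibrium of the agents in $S$ when the others are frozen at $x$. Thus $x^S$ agrees with $x$ outside $S$, and

$$\langle F_i(x^S),u-x^S_i\rangle\ge0\qquad\text{for all } i\in S,\ u\in\mathcal X_i. \tag{4}$$

This point is well defined, since a variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution [15, Thm. 2.3.3]. It depends only on the frozen actions. The Nash equilibrium is $x^*=x^{\mathcal N}$.

### B. Problem Definition

A *schedule* is a sequence of sets $A_1,A_2,\ldots\subseteq\mathcal N$. It defines the algorithm

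$$x_{i,t+1}=\begin{cases}b_i(x_t),& i\in A_t,\\ x_{i,t},& i\notin A_t.\end{cases} \tag{5}$$

The algorithm of [3] is the case $A_t=\mathcal N$. By (3), the map $x_t\mapsto x_{t+1}$ is Lipschitz with constant $\Lambda=\sqrt{1+\lambda^2(N-1)}$. It also fixes $x^*$.

A schedule *converges on* $\mathfrak G_N(\lambda)$ if $x_t\to x^*$ in every game of this class and from every initial profile. Our main goal is to determine

$$\lambda^*(N,P)=\sup\{\lambda:\text{some schedule of period at most }P\text{ converges on }\mathfrak G_N(\lambda)\}.$$

We call a finite schedule $\sigma$ a *word* and write $\sigma(x)$ for the profile that it produces from $x$. Words are executed from left to right, and $\sigma^R$ denotes $R$ repetitions. A word is a *$\theta$-solver for $S$* if it moves only agents in $S$ and

$$\|\sigma(x)-x^S\|\le\theta\|x-x^S\|\qquad\text{for all }x\in\mathcal X.$$

In a time-varying game $\mathcal G_t$, the costs are $\mathcal C_{i,t}$, the equilibrium is $x_t^*$, and (5) uses the best responses $b_{i,t}$ of $\mathcal G_t$. Following [3], we measure performance by the tracking error and the dynamic regret,

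$$\mathrm{Err}(T)=\sum_{t=1}^T\|x_t-x_t^*\|^2,\qquad \mathrm{DR}_i(T)=\sum_{t=1}^T\Big(\mathcal C_{i,t}(x_t)-\min_{u\in\mathcal X_i}\mathcal C_{i,t}(u,x_{-i,t})\Big).$$

The variation of the costs is $W_T=\sum_{t=1}^Tw_t$, where $w_t=\sum_i\sup_{x\in\mathcal X}|\mathcal C_{i,t}(x)-\mathcal C_{i,t+1}(x)|$.

## III. Time-Invariant Games

### A. A Nested Order of Play

We build solvers by adding agents to a set that can already be solved. The following lemma describes one such step.

**Lemma 1.** *Consider a game in $\mathfrak G_N(\lambda)$, disjoint sets $A,S\subseteq\mathcal N$, and $x\in\mathcal X$. Let $x'$ result from one best response of the agents in $A$ to $x$. Set $y=(x')^S$ and $z=x^{S\cup A}$. Then*

$$\|y-z\|^2\le\lambda\sum_{i\in A}\|y_{-i}-x_{-i}\|\,\|y_i-z_i\|. \tag{6}$$

*Proof.* The profiles $y$ and $z$ agree outside $S\cup A$. By (4), $\langle F_i(z),y_i-z_i\rangle\ge0$ for $i\in S\cup A$, and $\langle F_i(y),y_i-z_i\rangle\le0$ for $i\in S$. For $i\in A$ we have $y_i=b_i(x)$, so $\langle F_i(y_i,x_{-i}),y_i-z_i\rangle\le0$. Substituting these inequalities into (1) gives

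$$m\|y-z\|^2\le\sum_{i\in A}\langle F_i(y)-F_i(y_i,x_{-i}),\,y_i-z_i\rangle.$$

The claim follows from (2). ∎

The sum in (6) has no term for the agents in $S$, however many there are. This is what removes the factor $\sqrt{N-1}$.

For an integer $R\ge2$, let $\sigma_0$ be the empty word and define

$$\sigma_n=(\{n\}\,\sigma_{n-1})^R,\qquad n=1,\dots,N.$$

Agent $n$ responds once, agents $1,\dots,n-1$ then readjust, and this is repeated $R$ times. The word $\sigma_N$ moves one agent per episode and has length $R+\dots+R^N\le2R^N$.

**Theorem 1.** *Let $0<\lambda<1$ and*

$$R\ge R_\lambda:=\left\lceil\frac{\ln(3/(1-\lambda))}{\ln(2-\lambda)}\right\rceil.$$

*In every game of $\mathfrak G_N(\lambda)$ and for every $n\le N$, the word $\sigma_n$ is a $\frac{1-\lambda}{2}$-solver for $\{1,\dots,n\}$. In particular, each repetition of $\sigma_N$ at least halves the distance to $x^*$, and the resulting periodic schedule converges on $\mathfrak G_N(\lambda)$.*

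*Proof.* Set $\theta=(1-\lambda)/2$ and $q=1/(2-\lambda)$, and note that $\lambda\le q<1$. We use induction on $n$, the case $n=0$ being trivial.

Let $S=\{1,\dots,n-1\}$ and $A=\{n\}$. Let $x^+$ be the result of applying $\{n\}\sigma_{n-1}$ to $x$, and define $x',y,z$ as in Lemma 1. The point $z$ is the same for all $R$ repetitions. Write

$$\Delta=\|y_S-x_S\|=\|y-x'\|,\qquad a=\|y_n-z_n\|.$$

Inequality (6) gives

$$\|y_S-z_S\|^2\le\lambda\Delta a-a^2\le\lambda^2\Delta^2/4.$$

Therefore $\Delta\le\|x_S-z_S\|+\lambda\Delta/2$, that is, $\Delta\le2q\|x_S-z_S\|$. The induction hypothesis gives $\|x^+-y\|\le\theta\Delta$. It follows that

$$\|x_S^+-z_S\|\le(\theta+\lambda/2)\Delta=\Delta/2\le q\|x_S-z_S\|.$$

Moreover, $x_n^+=b_n(x)$ and $z_n=b_n(z)$, so (3) gives $\|x_n^+-z_n\|\le q\|x_S-z_S\|$. After $R$ repetitions,

$$\|\sigma_n(x)-z\|\le\sqrt2\,q^R\|x-z\|\le\tfrac{\sqrt2}{3}(1-\lambda)\|x-z\|\le\theta\|x-z\|.$$

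This completes the induction. The profiles inside a period also converge, because each episode is a Lipschitz map that fixes $x^*$. ∎

Section V-A shows that the condition $\lambda<1$ cannot be weakened. If no bound on $L/m$ is known, one can run $\sigma_N$ with $R=2,3,4,\dots$ in succession. The profiles at the ends of these words then converge in every game with $m>L$.

When $\lambda$ is small, whole groups can move together, which shortens the period.

**Proposition 1.** *If $0<\lambda\le1/6$, there is a word of length at most $2^{72\lambda^2N+2}$ that is a $\frac16$-solver for $\mathcal N$ in every game of $\mathfrak G_N(\lambda)$.*

*Proof.* Let $g=\lfloor1/(36\lambda^2)\rfloor\ge1/(72\lambda^2)$. Partition $\mathcal N$ into $k\le72\lambda^2N+1$ groups $G_1,\dots,G_k$ of size at most $g$. Let $\tau_0$ be empty and $\tau_n=(G_n\tau_{n-1})^2$. The length of $\tau_k$ is less than $2^{k+1}$.

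We show by induction that $\tau_n$ is a $\frac16$-solver for $G_1\cup\dots\cup G_n$. Apply Lemma 1 with $A=G_n$ and $S=G_1\cup\dots\cup G_{n-1}$, and let $x^+$ be the result of $G_n\tau_{n-1}$. The Cauchy–Schwarz inequality in (6) gives

$$\|y-z\|\le\lambda\sqrt g\,\|y-x\|\le\tfrac16\|y-x\|,$$

so $\|y-x\|\le\frac65\|x-z\|$. By induction, $\|x^+-y\|\le\frac16\|x'-y\|\le\frac16\|x-y\|$. Hence $\|x^+-z\|\le\frac25\|x-z\|$, and two repetitions give the factor $4/25<1/6$. ∎

### B. Short Periods Cannot Work

The periods above are exponential in $\lambda^2N$. We now show that every convergent periodic schedule must be that long, up to the constant in the exponent. A schedule that never moves some agent cannot converge, so we exclude this case.

**Theorem 2.** *Let $0<\lambda<1$. Consider any schedule that moves every agent and has period*

$$P\le\tfrac14\exp(\lambda^2N/1250).$$

*Then there are an unconstrained quadratic game in $\mathfrak G_N(\lambda)$ and an initial profile for which $\|x_{kP+1}-x^*\|$ grows exponentially in $k$. In this game $d_i\le4P$, and each $F_i$ is $16m$-Lipschitz in the whole profile.*

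The idea is to pass an error from one waiting agent to the next, amplifying it at each transfer. Weak coupling allows a single agent to receive only a small share of the error, so many routes through the schedule are needed. We find them by covering the time axis with randomly chosen waiting intervals.

We use two classical results. Harris's inequality [16] states that, for finitely many independent Bernoulli variables, the probability of an intersection of increasing events is at least the product of their probabilities. The dilation theorem [17] states that, for an operator $B$ with $\|B\|\le1$ on a complex Hilbert space, there is a unitary $Z$ on a larger space with $\langle B^nx,x\rangle=\langle Z^nx,x\rangle$ for all $n\ge0$ and all $x$ in the original space.

*Proof.* Set $p=\lambda^2/625$ and extend the schedule periodically to all $t\in\mathbb Z$.

**Step 1: waiting intervals.** A *rest* of agent $i$ is a pair $\alpha<\beta$ of consecutive episodes in which $i$ moves. It *covers* $t$ if $\alpha<t\le\beta$. These are the times at which $x_{i,t}$ is the action chosen in episode $\alpha$. Every time is covered by exactly one rest of each agent, and $\beta-\alpha\le P$.

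For each agent, keep every second rest, choosing the parity by an independent fair coin. The kept rests are invariant under a time shift by $2P$. If $n_t$ of them cover $t$, then $\mathbb E(1-p)^{n_t}=(1-p/2)^N\le e^{-pN/2}$. We can therefore fix the parities so that

$$\sum_{t=1}^{2P}(1-p)^{n_t}\le2Pe^{-pN/2}\le\tfrac12. \tag{7}$$

A *node* $u$ consists of a time $t_u$ and a kept rest $(\alpha_u,\beta_u)$ that covers it. The agent of this rest is the *owner* of $u$. We call $v$ a *successor* of $u$, and write $u\to v$, if $t_v=\beta_u+1$ and $\alpha_v\ge t_u$. In that case

$$\alpha_u<t_u\le\alpha_v\le\beta_u<\beta_v,\qquad t_u<t_v\le t_u+P. \tag{8}$$

Since $w\to u$ implies $\beta_w=t_u-1$, we also have

$$w\to u\to v\quad\Longrightarrow\quad\beta_w<\alpha_v. \tag{9}$$

The successors of $u$ have distinct owners. None has the same owner as $u$, because that agent's next rest was not kept.

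List the successors of $u$ by decreasing $\beta$, breaking ties by owner. Set $Q_{uv}=p(1-p)^{j-1}$ if $v$ is the $j$th successor, and $Q_{uv}=0$ if $v$ is not a successor. Then

$$\sum_vQ_{uv}\le1,\qquad\sum_{v\text{ owned by }i}Q_{uv}\le p. \tag{10}$$

**Step 2: the chain $Q$ survives.** Mark each kept rest independently with probability $p$. Let $u_0$ be the node at time $1$ whose rest is marked and ends last, with the same tie rule. Let $u_{s+1}$ be the first successor of $u_s$ whose rest is marked. The walk stops if the required node does not exist.

The choice of $u_0,\dots,u_s$ depends only on the marks of rests with $\alpha<t_{u_s}$. The successors of $u_s$ have $\alpha\ge t_{u_s}$, so their marks are independent of this choice. Thus the walk is a Markov chain with substochastic kernel $Q$.

We claim that $u_s$ ends last among all marked rests that cover $t_{u_s}$. This holds for $s=0$. If it holds for $s$, no marked rest covers both $t_{u_s}$ and $\beta_{u_s}+1$. Every marked rest that covers $\beta_{u_s}+1$ therefore gives a successor, and the claim follows for $s+1$. The same argument shows that the walk stops only at a time that no marked rest covers.

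By (8), the walk makes at least $2n$ transitions if marked rests cover all of the times $1,\dots,2nP+1$. By Harris's inequality and (7), this has probability at least

$$\Big(\prod_{t=1}^{2P}\big(1-(1-p)^{n_t}\big)\Big)^{n+1}\ge2^{-(n+1)}.$$

Identifying nodes that differ by a multiple of the shift $2P$ turns $Q$ into a finite nonnegative matrix. The last bound shows that its spectral radius $r$ satisfies $r^2\ge1/2$. By the Perron–Frobenius theorem, this matrix has a nonzero nonnegative left eigenvector for $r$. We lift it to a shift-invariant function $\pi$ on the nodes, which satisfies

$$\sum_u\pi_uQ_{uv}=r\pi_v. \tag{11}$$

From now on we use only the nodes in $\mathcal V=\{v:\pi_v>0\}$. On this set $\pi$ takes finitely many values.

**Step 3: a strongly monotone operator.** On the complex space $\ell^2(\mathcal V)$, let $E_i$ be the projection onto the nodes owned by agent $i$, and define

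$$(Bx)_v=\sum_uQ_{uv}\sqrt{\frac{\pi_u}{r\pi_v}}\;x_u.$$

By the Cauchy–Schwarz inequality and (11), $|(Bx)_v|^2\le\sum_uQ_{uv}|x_u|^2$. Hence (10) gives $\|B\|\le1$ and $\|E_iB\|\le\sqrt p$. Also $E_iBE_i=0$, since a node and its successors have different owners. Set

$$K=\tfrac65B-\tfrac12B^2,\qquad M=K-\sum_iE_iKE_i.$$

Let $Z$ be a unitary dilation of $B$ and let $H=(Z+Z^*)/2$. The Hermitian part of $I-\frac65Z+\frac12Z^2$ equals

$$H^2-\tfrac65H+\tfrac12I=(H-\tfrac35I)^2+0.14\,I.$$

Therefore $\mathrm{Re}\langle(I-K)x,x\rangle\ge0.14\|x\|^2$. Furthermore, $\|E_iK\|\le1.7\sqrt p=0.068\lambda$, and the block diagonal operator $\sum_iE_iKE_i$ obeys the same norm bound. Since $E_iM=E_iK(I-E_i)$, we obtain, with $m=0.07$,

$$\mathrm{Re}\langle(I-M)x,x\rangle\ge m\|x\|^2,\qquad\|E_iM\|\le\lambda m,\qquad E_iME_i=0. \tag{12}$$

Consider the iteration in which each moving agent replaces $E_ix$ by $E_iMx$:

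$$x_{t+1}=\Phi_tx_t,\qquad\Phi_t=I-\sum_{i\in A_t}E_i(I-M). \tag{13}$$

**Step 4: the iteration is unstable.** Fix a node $o$ and start (13) at time $t_o$ from the unit vector $e_o$. Define $\xi=\sum_{n\ge0}(\frac65B)^ne_o$ coordinatewise. By (8), each coordinate is a finite sum of nonnegative terms. We claim that, for all $t\ge t_o$ and all nodes $v$,

$$x_{v,t}=\xi_v\ \text{ if }\alpha_v<t\le\beta_v,\qquad x_{v,t}=0\ \text{ if }t>\beta_v. \tag{14}$$

Nothing is claimed when $t\le\alpha_v$.

The claim holds at $t=t_o$, because $\xi_o=1$ and every other node with $\xi_v\ne0$ has $\alpha_v\ge t_o$. Suppose it holds at time $t$. If the owner of $v$ does not move in episode $t$, then $t\notin\{\alpha_v,\beta_v\}$, and the claim for $v$ carries over to $t+1$. If the owner moves, the new value is $(Mx_t)_v$, which involves only first and second predecessors of $v$. There are three cases.

- If $t<\alpha_v$, there is nothing to prove.
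- If $t=\alpha_v$, each first predecessor $u$ holds $\xi_u$ by (8), and each second predecessor holds $0$ by (9). The new value is $\frac65(B\xi)_v$. This equals $\xi_v$, since $v\neq o$.
- If $t\ge\beta_v$, all first and second predecessors hold $0$ by (8), so the new value is $0$.

This proves (14).

Next, (11) gives $B\sqrt\pi=\sqrt r\sqrt\pi$ coordinatewise. For a fixed node $v$ and $n\ge1$, it follows that

$$\sum_o(B^n)_{vo}\sqrt{\pi_o}=r^{n/2}\sqrt{\pi_v}.$$

Only nodes with $t_v-nP\le t_o<t_v$ contribute, and there are at most $nPN$ of them. One of them satisfies $(B^n)_{vo}\ge c\,r^{n/2}/n$, where $c>0$ does not depend on $n$. Starting from this node, (14) yields

$$x_{v,t_v}\ge c\,\gamma^n/n,\qquad\gamma=\tfrac65\sqrt r.$$

Here $\gamma^4\ge(6/5)^4/2>1$. Thus, for every $n$, some product of at most $nP$ consecutive maps $\Phi_t$ has norm at least $c\gamma^n/n$.

If $\mathcal T=\Phi_P\cdots\Phi_1$ had spectral radius at most $1$, all such products would have norm at most $e^{o(n)}$. Hence the spectrum of $\mathcal T$ contains a point $\mu$ with $|\mu|>1$.

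**Step 5: a finite-dimensional game.** The operators $M$ and $E_i$ commute with the shift by $2P$, and they couple only nodes whose times differ by at most $2P$. Let $\mathcal V_0$ be the set of nodes in $\mathcal V$ with $1\le t_v\le2P$. The Fourier transform along the shift turns $M$ into multiplication by a continuous matrix function $M(\omega)$ on $\mathbb C^{\mathcal V_0}$, where $\omega$ ranges over the unit circle. Each $E_i$ remains a coordinate projection. By continuity, (12) holds for every $M(\omega)$.

Similarly, $\mathcal T$ becomes multiplication by the matrix $\mathcal T(\omega)$ built from $M(\omega)$. If $\mathcal T(\omega)-\mu I$ were invertible for every $\omega$, the inverses would be uniformly bounded and $\mathcal T-\mu I$ would be invertible. So $\mu$ is an eigenvalue of $\mathcal T(\omega)$ for some $\omega$.

Fix this $\omega$ and regard $\mathbb C^{\mathcal V_0}$ as a real Euclidean space. Agent $i$ controls the at most $2P$ complex coordinates that it owns and has cost

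$$\mathcal C_i(x)=\tfrac12\|x_i\|^2-\mathrm{Re}\langle x_i,(M(\omega)x)_i\rangle.$$

An agent that owns no node receives one real coordinate and the cost $x_i^2/2$. By (12), this game belongs to $\mathfrak G_N(\lambda)$, its equilibrium is $0$, and its best responses are $(M(\omega)x)_i$. Each $F_i$ is Lipschitz with constant $1+\lambda m\le16m$. One period of (5) applies $\mathcal T(\omega)$. Starting from an eigenvector for $\mu$ gives $\|x_{kP+1}\|=|\mu|^k\|x_1\|$. ∎

Together, the upper and lower bounds determine the effect of the period.

**Corollary 1.** *For all $N\ge2$ and $P\ge1$, let $\ell=\min\{1,\sqrt{\ln(2P)/N}\}$. Then*

$$\frac{\ell}{15}\le\lambda^*(N,P)\le50\,\ell,\qquad\text{and}\qquad\sup_P\lambda^*(N,P)=1.$$

*Proof.* The example in Section V-A gives $\lambda^*\le1$, and Theorem 1 then gives the supremum. By Theorem 2, $(\lambda^*)^2N\le1250\ln(4P)\le2500\ln(2P)$. This proves the upper bound.

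For $P\le7$, the lower bound follows from simultaneous play, which is a contraction by (3) when $\lambda<1/\sqrt{N-1}$. For $P\ge8$, take $\lambda=\ell/15$. Then

$$72\lambda^2N\le\tfrac14\log_2(2P)\le\log_2P-2,$$

so the word in Proposition 1 has length at most $P$. ∎

In particular, round-robin play and all other fixed schedules of polynomial period improve the condition of [3] by a factor of at most $\mathcal O(\sqrt{\ln N})$. For each fixed $\lambda\in(0,1)$, the shortest period that converges on $\mathfrak G_N(\lambda)$ is $2^{\Theta(N)}$.

### C. Random Orders

The game in Theorem 2 is built from the schedule. In smooth unconstrained games, drawing the schedule at random avoids this obstruction. The proof uses a leave-one-out argument of the kind found in [18], [19].

**Theorem 3.** *Let $0<\lambda<1$, $\kappa\ge1$ and $h=\lceil72\kappa^2\rceil$. There is a random word $\sigma$ of length at most $6(R_\lambda N^2)^h$ that moves one agent per episode, whose law depends only on $N,\lambda,\kappa$, with the following property. In every game of $\mathfrak G_N(\lambda)$ in which $\mathcal X_i=\mathbb R^{d_i}$ and each $F_i$ is $\kappa m$-Lipschitz in the whole profile,*

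$$\mathbb E\|\sigma(x)-x^*\|^2\le\tfrac1{36}\|x-x^*\|^2\qquad\text{for all }x.$$

*Proof.* We define a random word $\sigma_U$ for each set $U$ of $n$ agents. If $n<h$, apply the word of Theorem 1 with $R=R_\lambda$ to these agents three times. This is a $\frac18$-solver for $U$, of length at most $6R_\lambda^h$. If $n\ge h$, perform the following round twice, with independent randomness: draw a uniform subset $D\subseteq U$ of size $\lfloor n/h\rfloor$, and run $\sigma_{U\setminus D}$.

Each level of the recursion multiplies the number of agents by at most $1-1/(2h)$. The depth is therefore at most $2h\ln N$, which gives the stated length.

We prove by induction on $n$ that $\mathbb E\|\sigma_U(x)-x^U\|^2\le\frac1{36}\|x-x^U\|^2$. Let $n\ge h$, $z=x^U$ and $e=x-z$. For $D\subseteq U$, write $y^D=x^{U\setminus D}$. Since there are no constraints, the gradients in (4) vanish, and (1) gives

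$$m\|y^D-z\|^2\le\sum_{i\in D}\|F_i(y^D)\|\,\|e_i\|.$$

For $i\in D$, let $y'=y^{D\setminus\{i\}}$. In the same way,

$$m\|y^D-y'\|^2\le\|F_i(y^D)\|\,\|x_i-y_i'\|.$$

Since $F_i(y')=0$, we also have $\|F_i(y^D)\|\le\kappa m\|y^D-y'\|$. These two bounds imply $\|F_i(y^D)\|\le\kappa^2m\|x_i-y_i'\|$. Consequently,

$$\|y^D-z\|^2\le\kappa^2\sum_{i\in D}\Big(\tfrac32\|e_i\|^2+\tfrac12\|y_i^{D\setminus\{i\}}-z_i\|^2\Big). \tag{15}$$

Let $a_j$ be the mean of $\|y^D-z\|^2$ over sets $D$ of size $j$, so that $a_0=0$. If $D$ is uniform and $i$ is uniform in $D$, then, given $D\setminus\{i\}$, the agent $i$ is uniform among the remaining $n-j+1$ agents. For $1\le j\le n/h$, averaging (15) gives

$$a_j\le\kappa^2j\Big(\frac{3\|e\|^2}{2n}+\frac{a_{j-1}}{2(n-j+1)}\Big)\le\frac{\|e\|^2}{48}+\frac{a_{j-1}}{72}.$$

Hence $a_j\le\|e\|^2/36$ for all such $j$.

Thus $y^D$ is within $\frac16\|e\|$ of $z$, and within $\frac76\|e\|$ of $x$, in root mean square. By the induction hypothesis and Minkowski's inequality, one round ends within $(\frac16+\frac7{36})\|e\|=\frac{13}{36}\|e\|$ of $z$ in root mean square. Two rounds give the factor $(13/36)^2<1/6$. ∎

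The games of Theorem 2 satisfy the assumptions of Theorem 3 with $\kappa=16$. On this class, for fixed $\lambda\in(0,1)$, a deterministic word needs length $2^{\Omega(N)}$ to guarantee any contraction, while a random word of polynomial length suffices. The degree of our polynomial is large, and we have not tried to reduce it.

## IV. Time-Varying Games

We now let the costs change in every episode, including inside a period of the schedule. The action sets remain fixed.

**Theorem 4.** *Suppose that every $\mathcal G_t$ satisfies (1) and (2) with the same $m$ and $L\le\lambda m$, where $0<\lambda<1$. Repeat the word $\sigma_N$ with $R=R_\lambda$, and let $P$ be its length. There is a constant $\Gamma$, depending only on $N$ and $\lambda$, such that for all $T\ge P$ and all $i$,*

$$\mathrm{Err}(T)\le\Gamma\big(\|x_1-x_1^*\|^2+W_T/m\big),$$

$$\mathrm{DR}_i(T)\le\mathrm{DR}_i(P)+\Gamma\big(m\|x_1-x_1^*\|^2+W_T\big).$$

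*Proof.* We may set $\mathcal G_t=\mathcal G_T$ for $t>T$, since this leaves the left-hand sides unchanged and does not increase $W_T$. For $k\ge0$, define

$$s_k=kP+1,\qquad e_k=\|x_{s_k}-x^*_{s_k}\|,\qquad\delta_k^2=\frac2m\sum_{t=s_k}^{s_{k+1}-1}w_t.$$

If two $m$-strongly convex functions $f,g$ on a convex set have minimizers $u,v$, then $m\|u-v\|^2\le2\sup|f-g|$. Hence, for $s_k\le t\le s_{k+1}$ and all $x$,

$$\sum_i\|b_{i,t}(x)-b_{i,s_k}(x)\|^2\le\delta_k^2.$$

Each episode is a $\Lambda$-Lipschitz map. Therefore a run of one period that uses any of these games stays within $c\delta_k$ of the run from the same profile in the fixed game $\mathcal G_{s_k}$, where $c=P\Lambda^P$.

First apply this to the constant run at $x_t^*$ in the game $\mathcal G_t$. Theorem 1 gives $\|x_t^*-x^*_{s_k}\|\le c\delta_k+\frac12\|x_t^*-x^*_{s_k}\|$, and so

$$\|x_t^*-x^*_{s_k}\|\le2c\delta_k\qquad(s_k\le t\le s_{k+1}). \tag{16}$$

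Next apply it to the actual run. For the same range of $t$, we obtain

$$\|x_t-x^*_{s_k}\|\le c(e_k+\delta_k),\qquad e_{k+1}\le\tfrac12e_k+3c\delta_k. \tag{17}$$

Squaring and summing the second inequality gives $\sum_ke_k^2\le2e_0^2+36c^2\sum_k\delta_k^2$. Moreover, $\sum_k\delta_k^2\le2W_T/m$. Together with (16) and (17), this shows that

$$\mathrm{Err}(T)+\sum_{t=1}^T\|x_{t+1}-x_t\|^2\le\Gamma'\big(e_0^2+W_T/m\big) \tag{18}$$

for a constant $\Gamma'$ that depends only on $N$ and $\lambda$.

To bound the regret, let $t>P$ and let $s\in[t-P,t-1]$ be the last episode before $t$ in which agent $i$ moved. Then $x_{i,t}=b_{i,s}(x_s)$. Strong convexity, the optimality of this response, and (2) give, for every $u\in\mathcal X_i$,

$$\mathcal C_{i,s}(x_t)-\mathcal C_{i,s}(u,x_{-i,t})\le L\|x_t-x_s\|\,\|x_{i,t}-u\|-\frac m2\|x_{i,t}-u\|^2\le\frac m2\|x_t-x_s\|^2.$$

Replacing $\mathcal C_{i,s}$ by $\mathcal C_{i,t}$ adds at most $2(w_s+\dots+w_{t-1})$. Summing over $t$ yields

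$$\mathrm{DR}_i(T)-\mathrm{DR}_i(P)\le2PW_T+\frac{mP^2}{2}\sum_{t=1}^T\|x_{t+1}-x_t\|^2,$$

and (18) completes the proof. ∎

**Remark 1.** Under $m>L\sqrt{N-1}$, the tracking error is bounded in [3] by the equilibrium variation $V_T=\sum_{t\le T}\|x_t^*-x_{t+1}^*\|^2$, and the regret bound contains a term $\sqrt{TV_T}$. Theorem 4 needs only $m>L$ and has no such term. On the other hand, its constant grows very rapidly with $N$, and it uses the cost variation of all agents. Section V-B shows that $W_T$ cannot be replaced by $V_T$ in the tracking bound.

## V. Examples

Both examples can be solved exactly, so no simulation is needed.

### A. Time-Invariant Game

We take one of the Cournot games simulated in [3], with unconstrained scalar actions and costs

$$\mathcal C_1(x)=x_1\big(\tfrac12x_1+x_2-1.2\big)+1,\qquad\mathcal C_2(x)=x_2\big(\tfrac12x_2-x_1-0.8\big)+1.$$

Here $m=L=1$ and $x^*=(0.2,1)$. In terms of $e=x-x^*$, the two best responses are $e_1\leftarrow-e_2$ and $e_2\leftarrow e_1$. If initially $|e_1|=|e_2|>0$, both absolute values stay constant, whichever agents move. We can add $N-2$ agents with costs $x_i^2/2$ without changing $m$ or $L$. Thus, for every $N\ge2$, no order of play guarantees convergence at $m=L$, even if it is random or chosen with full knowledge of the game.

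### B. Time-Varying Games

Let $N\ge3$ and $\mathcal X_i=[-1,1]$, and consider any schedule that moves one agent per episode. If agent $i$ moves in episode $t$, set

$$\mathcal C_{i,t}(x)=\frac{x_i^2}{2}-\frac{x_i}{N-1}\sum_{j\ne i}x_j,\qquad\mathcal C_{j,t}(x)=\frac{x_j^2}{2}+\frac{x_jx_i}{N-1}\quad(j\ne i).$$

The coupling is skew-symmetric, so $m=1$ and $L=1/\sqrt{N-1}<m$. Every game has equilibrium $0$, and hence $V_T=0$. At the profile $(1,\dots,1)$, the best response of the moving agent is $1$. The profile therefore never changes, and $\mathrm{Err}(T)=NT$. For agents who take turns, a tracking bound in terms of $V_T$ alone thus fails already at $m=L\sqrt{N-1}$.

## VI. Conclusion

In this work, we determined how the order of play affects best response convergence in strongly monotone games. A fixed order can guarantee convergence exactly when $m>L$, for any number of agents. With period at most $P$ and actions of arbitrary dimension, the admissible ratio $L/m$ is of order $\min\{1,\sqrt{\ln(2P)/N}\}$. In unconstrained games with a bounded per-agent condition number, randomization reduces the required length from exponential to polynomial in $N$. The nested order also tracks time-varying equilibria, with error and regret linear in the variation of the costs. Our lower bound concerns schedules fixed in advance. The best length of random or adaptive orders without the smoothness assumption of Theorem 3 is not determined here.

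## References

[1] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $N$-person games," *Econometrica*, vol. 33, 1965.

[2] F. Facchinei and J.-S. Pang, "Nash equilibria: The variational approach," in *Convex Optimization in Signal Processing and Communications*. Cambridge University Press, 2010.

[3] Z. Wang, Y. Shen, M. M. Zavlanos, and K. H. Johansson, "Convergence analysis of the best response algorithm for time-varying games," arXiv:2309.00307, 2023.

[4] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, 1969.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[6] P. Latafat, T. Tatarenko, and A. Bemporad, "Correcting best responses: Decision-dependent proximal point methods for monotone games," arXiv:2612.21003, 2026.

[7] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multiagent online learning in time-varying games," *Mathematics of Operations Research*, vol. 48, 2023.

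[8] Y.-H. Yan, P. Zhao, and Z.-H. Zhou, "Fast rates in time-varying strongly monotone games," in *Proc. ICML*, 2023.

[9] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[10] T. Heinrich, Y. Jang, L. Mungo, M. Pangallo, A. Scott, B. Tarbush, and S. Wiese, "Best-response dynamics, playing sequences, and convergence to equilibrium in random games," *International Journal of Game Theory*, vol. 52, 2023.

[11] A. Fabrikant, A. D. Jaggard, and M. Schapira, "On the structure of weakly acyclic games," *Theory of Computing Systems*, vol. 53, 2013.

[12] D. S. Leslie and E. J. Collins, "Convergent multiple-timescales reinforcement learning algorithms in normal form games," *Annals of Applied Probability*, vol. 13, 2003.

[13] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0: An efficient reduction for large action spaces," in *Proc. STOC*, 2024.

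[14] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," in *Proc. STOC*, 2024.

[15] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[16] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, 1960.

[17] B. Sz.-Nagy and C. Foiaş, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[18] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete & Computational Geometry*, vol. 25, 2001.

[19] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, 2002.
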